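# Equipartition of Overfitting in Multi-Network Histograms of Blockmodels at Bandwidths near √n

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multi-network histogram of Song and Olhede groups the vertices of a multiplex network by maximizing a profile likelihood summed over layers. Its error bounds assume oracle labels. We find the limiting distribution of its bin heights when the labels are the exact maximizer. We assume a fixed number of layers, a bandwidth near $\sqrt n$ at which the oracle is consistent in every layer, and total mean degree at least of order $\log n$. The layers are either Erdős–Rényi graphs or blockmodels on a fixed set of communities. In the latter case, community sizes are multiples of the bandwidth, a sufficiently dense layer separates the communities, and layers of logarithmic degree are homogeneous.

With $k$ groups, the fit gains about $n\log k$ in log-likelihood over the truth. All layers of mean degree much larger than $\log n$ take equal shares of this gain, however unequal their densities, and their heights are Gaussian with the same diverging variance inflation. In a layer of mean degree $o(\log n)$, the ratio of fitted to true height has the $\chi^2_1$ law, so that layer is estimated inconsistently. We identify the laws between these extremes. For Erdős–Rényi layers at bandwidth $n^{1/2+o(1)}$, the weighted squared error diverges when the total mean degree divided by $\log k$ has a limit below $2.741\ldots$.

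*Keywords:* multiplex network, network histogram, profile likelihood, overfitting, second moment method.

*Math Subject Classification:* 05C80, 62G05, 62G20.

## 1. Introduction

This paper determines, for blockmodel networks and bandwidths near $\sqrt n$, how the error caused by estimating group labels is divided among the layers of a multi-network histogram. Song and Olhede [19] introduced this estimator as a multilayer version of the network histogram [16]. It partitions $n$ vertices into $k$ groups of size $h$ and reports the edge density between each pair of groups in each layer.

Its main attraction is its promise for sparse layers. In the Indian village network analysed in [19], the Temple company layer has 55 edges on 231 households. Fitted alone, it collapses to one block. Fitted with eleven other layers, it is displayed on a $10\times10$ grid. The theory supporting such a display uses oracle labels, and [19] leaves estimated labels open. Estimated labels are chosen partly to fit noise. One might hope that the dense layers, which contain almost all the edges, absorb this overfitting.

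Earlier results concern the total error. Upper bounds for likelihood estimators with many groups are given in [7, 12, 21], and multilayer label consistency is studied in [13, 17]. The minimax risk for $k$-block models contains a clustering term arising from the $k^n$ possible labellings [11, 15]. For a fixed and correct number of groups, and degrees much larger than $\log n$, maximum likelihood estimates behave as if the labels were known [4]. For a fixed but excessive number of groups, [14, 20] bound the log-likelihood ratio from above, by a multiple of $n\log k$ in [14]. To our knowledge, no limit law for the heights of an overfitted histogram has been published, even for one layer.

We obtain such a law, and it shows that the dense layers do not absorb the overfitting. In our setting, a layer of mean degree $\log^2n$ takes the same share as a layer of mean degree proportional to $n$. A layer of mean degree $O(\log n)$ is estimated inconsistently, even when another layer reveals the communities. Hence the layer-wise oracle bound of [19] cannot be extended to the maximum likelihood labels.

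Different divisions of the overfitting give the same likelihood to first order. We therefore compute the maximum likelihood to within $o(k^2)$, an error that can be polynomially smaller than $n$. The underlying picture is Derrida's random energy model [9]. The lower bound uses a second moment over partitions [1, 3], truncation over vertex subsets as in [2], and Frieze's use of concentration to amplify a small probability [10]. The additional ingredient is to average over bin heights and control the resulting mixture likelihood on all vertex subsets at once. The single-block calculations follow ideas from universal coding [8, 18].

Section 2 describes the model and the estimator. Section 3 states the results, and Section 4 discusses their scope. The proofs are in the Supplementary Material.

## 2. Background

We write $[n]=\{1,\dots,n\}$ and
$$\mathrm{kl}(x,p)=x\log\frac xp+(1-x)\log\frac{1-x}{1-p},\qquad \varphi(y)=y\log y-y+1 .$$
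An event holds *with high probability* if its probability tends to one.

### 2.1 Scaled Set of Graphons

In the model of [19], vertices have latent positions $\xi_i$ shared by $L$ layers. Given these positions, the edges $A^{(\ell)}_{ij}$, $i<j$, are independent with probabilities $\rho_n^{(\ell)}f^{(\ell)}(\xi_i,\xi_j)$.

We take step functions and condition on the positions. Thus vertex $i$ has a fixed community $u_i\in[r]$, and
$$A_{ij}^{(\ell)}\sim\mathrm{Bernoulli}\big(p^{(\ell)}_{u_iu_j}\big),\qquad p^{(\ell)}_{uu'}=\rho_n^{(\ell)}f^{(\ell)}_{uu'},$$
for symmetric matrices $f^{(\ell)}$. Denote this law by $P$.

We assume that $n=hk$ and that community $u$ has $k_uh$ vertices, where $k_u$ is an integer and $k_u/k\to\pi_u>0$. The normalization is $\sum_{u,u'}\pi_u\pi_{u'}f^{(\ell)}_{uu'}=1$. Each oracle group then lies inside one community, so the oracle histogram has no bias. When $r=1$, the graphons are constant and satisfy every Hölder condition in [19].

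### 2.2 Multi-Network Histogram

Let $\mathcal Z_k$ be the set of labellings $\mathbf z\in[k]^n$ with all groups of size $h$. A *block* $\beta=(a,b,\ell)$, $a\le b$, consists of the vertex pairs between groups $a$ and $b$ in layer $\ell$. Its edge density is $\bar A_\beta=\bar A^{(\ell)}_{ab}$. The profile log-likelihood ratio is
$$\Lambda(\mathbf z)=\sum_{\ell=1}^L\sum_{i<j}\Big\{A_{ij}^{(\ell)}\log\bar A^{(\ell)}_{z_iz_j}+(1-A_{ij}^{(\ell)})\log\big(1-\bar A^{(\ell)}_{z_iz_j}\big)\Big\}-\log P(A).$$
Let $\widehat{\mathbf z}$ be any maximizer over $\mathcal Z_k$. The multi-network histogram is $\widehat f^{(\ell)}_{ab}=\bar A^{(\ell)}_{ab}/\widehat\rho_n^{(\ell)}$, computed under $\widehat{\mathbf z}$, where $\widehat\rho_n^{(\ell)}$ is the edge density of layer $\ell$.

The oracle version uses the oracle labels and $\rho_n^{(\ell)}$. Its mean squared error in layer $\ell$ is $\{1+o(1)\}\mathrm{MSE}^*_\ell$, where
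$$\mathrm{MSE}_\ell^*=\frac1{\rho_n^{(\ell)}h^2}\sum_{u,u'}\pi_u\pi_{u'}f^{(\ell)}_{uu'}\big(1-p^{(\ell)}_{uu'}\big).$$
For a Lipschitz class with fixed positive constants, [19] derives the bandwidth $h^*\asymp\sqrt n\,\overline{\rho_n}^{\,-1/4}$, where $\overline{\rho_n}$ is the average of the $\rho_n^{(\ell)}$.

## 3. Theoretical study

This section defines the limit laws, states the main results and derives lower bounds for the estimation error.

### 3.1 Limit Laws

Suppose that
$$n\rho_n^{(\ell)}/\log k\to\delta_\ell\in[0,\infty],\qquad\text{and put}\quad \Delta=\sum_\ell\delta_\ell .$$
A layer has *high*, *logarithmic* or *low* degree according as $\delta_\ell=\infty$, $0<\delta_\ell<\infty$ or $\delta_\ell=0$. Let $L_\infty$ be the number of high-degree layers.

For $t\ge0$, let $\nu_t$ be the law on $(0,\infty)$ with density proportional to
$$y^{-1/2}\exp\{-t\varphi(y)-\mu_ty\},$$
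where $\mu_t$ makes the mean equal to one. In particular, $\mu_0=1/2$ and $\nu_0=\chi_1^2$. By Lemma C.1, the function $\mathcal E(t)=\int\varphi\,d\nu_t$ decreases continuously and strictly from $2-\gamma_{\rm E}-\log2$ to zero, where $\gamma_{\rm E}$ is Euler's constant. Put
$$\Delta_*=\frac{2}{2-\gamma_{\rm E}-\log 2}=2.741\ldots$$

**Definition 1 (Limit laws).** If $\Delta>\Delta_*$, let $\theta>0$ be the unique solution of
$$\frac{L_\infty}{2\theta}+\sum_{\ell:\,\delta_\ell<\infty}\delta_\ell\,\mathcal E(\theta\delta_\ell)=2. \tag{1}$$
Otherwise let $\theta=0$. Define $G_\ell=\mathrm N(0,1/\theta)$ if $\delta_\ell=\infty$, and $G_\ell=\nu_{\theta\delta_\ell}$ if $\delta_\ell<\infty$.

If no layer has logarithmic degree, then $\theta=L_\infty/4$. A low-degree layer always has $G_\ell=\chi_1^2$.

### 3.2 Main Results

**Condition 1.** In the model of Section 2.1, we assume:

i) $L$, $r$ and the matrices $f^{(\ell)}$ are fixed, all their entries are positive, and all edge probabilities are at most $1-c_0$ for a fixed $c_0>0$;

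ii) $\rho_n^{(\ell)}h^2\to\infty$ for every $\ell$, the limits $\delta_\ell$ exist, and $\Delta>0$;

iii) if $r\ge2$, then $f^{(1)}$ has distinct rows, $n\rho_n^{(1)}\ge n^{2/3}$, and $f^{(\ell)}\equiv1$ in every layer of logarithmic degree;

iv) $k^2=o(n\log n)$, and either $k^2=n^{1-o(1)}$, or else $\Delta\ge\Delta_*$ and $k^2\ge n^{1-\gamma}$.

Here $\gamma\in(0,0.05]$ is a constant constructed in Section B.1. It depends only on $c_0$ and $(\delta_1,\dots,\delta_L)$.

The first requirement in ii) says that the oracle is consistent in every layer. Part iv) holds for $h\asymp h^*$ whenever $\overline{\rho_n}\ge n^{-\gamma}$, and in particular when some layer is dense.

Call a group *pure* if it lies inside one community. Call a block *regular* if it joins two distinct pure groups. A regular block has a single true edge probability $p_\beta$. Its *rescaled height* is $Y_\beta(\bar A_\beta)$, where
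$$Y_\beta(x)=\begin{cases}(x-p_\beta)\left\{\dfrac{n}{p_\beta(1-p_\beta)\log k}\right\}^{1/2},&\delta_\ell=\infty,\\[2mm] x/p_\beta,&\delta_\ell<\infty.\end{cases}$$

**Theorem 1 (Law of the Fitted Heights).** *Assume Condition 1. With high probability, all but $n^{0.35}=o(k)$ groups of $\widehat{\mathbf z}$ are pure. Fix a layer $\ell$ and communities $u\le u'$. The empirical distribution of the rescaled heights, over the regular blocks of $\widehat{\mathbf z}$ between $u$ and $u'$ in layer $\ell$, converges weakly in probability to $G_\ell$.*

The next theorem gives the maximum of the likelihood and the share taken by each layer. Set
$$T_\beta=\frac{n\log k}{k^2},\quad \lambda_\ell(dy)=\frac{dy}{\sqrt{2\pi}}\ \text{ on }\mathbb R,\qquad\text{if }\delta_\ell=\infty,$$
$$T_\beta=h^2p_\beta,\quad\lambda_\ell(dy)=\frac{dy}{\sqrt{2\pi y}}\ \text{ on }(0,\infty),\qquad\text{if }\delta_\ell<\infty .$$
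For a law $g$, define the entropy $S_\ell(g)=-\int\log(dg/d\lambda_\ell)\,dg$. Let
$$H=\log\frac{\prod_u(k_uh)!}{(h!)^k},\qquad \Gamma=H+\frac12\sum_\beta\log T_\beta ,$$
where the sum runs over the off-diagonal oracle blocks of all layers. Finally, let the deviance $D_\ell(\mathbf z)$ be the sum of $h^2\,\mathrm{kl}(\bar A_\beta,p_\beta)$ over the regular blocks of $\mathbf z$ in layer $\ell$.

**Theorem 2 (Maximum Likelihood and Equipartition).** *Under Condition 1,*
$$\Lambda(\widehat{\mathbf z})=\Gamma+\binom k2\sum_{\ell=1}^LS_\ell(G_\ell)+o_P(k^2). \tag{2}$$
*In particular, $\Lambda(\widehat{\mathbf z})/(n\log k)\to1$ in probability. If $\Delta\ge\Delta_*$, then in probability*
$$\frac{D_\ell(\widehat{\mathbf z})}{n\log k}\longrightarrow\begin{cases}1/(4\theta),&\delta_\ell=\infty,\\ \delta_\ell\,\mathcal E(\theta\delta_\ell)/2,&\delta_\ell<\infty.\end{cases} \tag{3}$$

Without layers of logarithmic degree, each high-degree layer takes the share $1/L_\infty$. For a single high-degree Erdős–Rényi layer, (2) reads
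$$\Lambda(\widehat{\mathbf z})=\log\frac{n!}{(h!)^k}+\frac{k^2}4\log\frac{4e\,n\log k}{k^2}+o_P(k^2).$$

### 3.3 Mean Squared Errors

We use the losses from the simulations of [19]:
$$\mathrm{MSE}_\ell=\binom n2^{-1}\sum_{i<j}\big(\widehat f^{(\ell)}_{\hat z_i\hat z_j}-f^{(\ell)}_{u_iu_j}\big)^2,\qquad \mathrm{WMSE}=\frac{\sum_\ell\rho_n^{(\ell)}\mathrm{MSE}_\ell}{\sum_\ell\rho_n^{(\ell)}} .$$

**Corollary 1 (Layer-wise Lower Bounds).** *Assume Condition 1. Every high-degree layer satisfies*
$$\frac{\mathrm{MSE}_\ell}{\mathrm{MSE}_\ell^*}\ge\{1-o_P(1)\}\frac{n\log k}{\theta k^2},$$
*and the right-hand side diverges. Every other layer satisfies $\mathrm{MSE}_\ell\ge\operatorname{Var}(G_\ell)-o_P(1)$, although $\mathrm{MSE}^*_\ell\to0$. For a low-degree layer, $\operatorname{Var}(G_\ell)=2$.*

**Example 1 (An informative layer and a near-empty layer).** Take $L=2$, $\rho_n^{(1)}=n^{-\gamma}$, $\rho_n^{(2)}=1/(2n)$ and $h\asymp h^*$. Let $f^{(1)}$ have distinct rows, and let $f^{(2)}$ be any positive normalized matrix. The second layer has the sparsity used for near-empty layers in the simulations of [19].

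Its oracle error is of order $n^{-\gamma/2}$, and almost every fitted group is pure. Nevertheless, its actual error is at least $2-o_P(1)$. About 25% of its fitted heights are below one tenth of the truth, and about 16% exceed twice the truth. The error of the first layer exceeds its oracle value by a factor at least of order $n^{\gamma/2}\log n$.

**Remark 1.** The inconsistency comes from using a layer to choose its own groups. Suppose a layer $\ell\ne1$ is omitted from the criterion. The labels are then independent of that layer, and the proof of Lemma C.3 still shows that all but $o(k)$ groups are pure. The variance and bias in layer $\ell$ both vanish, so $\mathrm{MSE}_\ell\to0$ in probability.

When the total degree is small, the bulk of the blocks cannot account for a gain of $n\log k$.

**Corollary 2 (Condensation).** *Assume Condition 1 with $\Delta<\Delta_*$, so that $r=1$ and $k^2=n^{1-o(1)}$. Then the heights have the limit law $\chi^2_1$ in every layer, and $\mathrm{WMSE}\to\infty$ in probability.*

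The divergence comes from a vanishing proportion of blocks with unbounded heights. A similar transition occurs for the uniform law on the intersection of a simplex and a sphere [6].

## 4. Discussion

Under Condition 1, the benefit of joint estimation depends on the number of high-degree layers and not on their densities. If no layer has logarithmic degree, the limiting variance in each high-degree layer is proportional to $1/L_\infty$. Making one of these layers much denser does not change the limit law in another. No fixed number of dense layers changes the $\chi_1^2$ law of a low-degree layer.

For $r=1$, the alignment in the integrated loss of [19] has no effect, so the lower bounds hold for that loss too. Constant graphons are therefore counterexamples, inside the Hölder class of [19], to extending its oracle bounds to $\widehat{\mathbf z}$.

Our results concern the exact maximizer at a deterministic bandwidth. They do not describe a greedy search that stops far from the maximum, nor the plug-in bandwidth. The constant $\gamma$ is small and has not been optimized. Nonconstant smooth graphons, much wider bandwidths and a growing number of layers remain open. We have also not shown that the WMSE stays bounded when $\Delta>\Delta_*$.

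---

# Supplementary Material

## A. Notation

Condition 1 is assumed throughout. Put
$$N=n\log k,\qquad m=h^2,\qquad K=\binom k2,\qquad\sigma^2=\frac{\log k}{n},\qquad T=m\sigma^2=\frac N{k^2}.$$
Then $T\to\infty$, $T_\beta\to\infty$ and $T_\beta=O(T)$. For large $n$, we have $k\ge n^{0.475}$ and $h\le n^{0.525}$. Unnumbered constants $c,C>0$ do not depend on $n$. Schatten norms are written $\|\cdot\|_s$, so $\|\cdot\|_2$ is the Frobenius norm and $\|\cdot\|_\infty$ is the operator norm.

Reserve $k_u$ of the $k$ labels for community $u$. Let $\mathcal Z^0\subset\mathcal Z_k$ consist of the labellings that give each vertex a label reserved for its community. By Stirling's formula,
$$\log|\mathcal Z^0|=H=\sum_i\log k_{u_i}+O(k\log n)=N+O(n). \tag{A.1}$$

Let $\varphi_\ell(y)=y^2/2$ if $\delta_\ell=\infty$, and $\varphi_\ell=\delta_\ell\varphi$ otherwise. Uniformly for bounded $Y_\beta(x)$, Taylor expansion gives
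$$m\,\mathrm{kl}(x,p_\beta)=T\{\varphi_\ell(Y_\beta(x))+o(1)\}. \tag{A.2}$$
We also use the elementary inequalities
$$(\sqrt x-\sqrt p)^2\le p\,\varphi(x/p)\le\mathrm{kl}(x,p)\le p\,\varphi(x/p)+\frac{(x-p)^2}{1-p}. \tag{A.3}$$

Let $\mu^{(\ell)}=0$ if $\delta_\ell=\infty$, and $\mu^{(\ell)}=\mu_{\theta\delta_\ell}$ otherwise. For normalizing constants $Z_\ell$, Definition 1 gives
$$\frac{dG_\ell}{d\lambda_\ell}(y)=Z_\ell^{-1}e^{-\theta\varphi_\ell(y)-\mu^{(\ell)}(y-1)},\qquad \sum_\ell S_\ell(G_\ell)=\sum_\ell\log Z_\ell+2\theta. \tag{A.4}$$
Indeed, $\sum_\ell\int\varphi_\ell\,dG_\ell=2$ when $\Delta\ge\Delta_*$, and $\theta=0$ otherwise.

For $x\in\{0,1/m,\dots,1\}$, let $J(x)=\Pr\{\mathrm{Bin}(m,x)=mx\}$. For a regular block in layer $\ell$, let
$$\omega_\beta(x)=\exp\Big[-\frac\theta T\,m\,\mathrm{kl}(x,p_\beta)-\mu^{(\ell)}\{Y_\beta(x)-1\}\Big].$$

A family of laws $(g_\ell)$ is *feasible* if:

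- each $g_\ell$ has a continuous density with compact support in the domain of $\lambda_\ell$;
- each $g_\ell$ has the same mean as $G_\ell$;
- $\sum_\ell\int\varphi_\ell\,dg_\ell=2$.

## B. Proofs of the main results

Section B.1 proves the lower bound in (2), using Lemmas C.1, C.4 and C.5. Section B.2 combines it with a first moment bound, using Lemmas C.2 and C.3.

### B.1 Proof of the lower bound in Theorem 2

Fix a feasible family $(g_\ell)$ from the sequence in Lemma C.1 ii). We construct $\gamma_g>0$ such that, whenever $k^2\ge n^{1-\gamma_g}$,
$$\max_{\mathbf z\in\mathcal Z^0}\Lambda(\mathbf z)\ge\Lambda_g-o_P(k^2),\qquad\text{where }\Lambda_g=\Gamma+K\sum_\ell S_\ell(g_\ell). \tag{B.1}$$
When $\Delta\ge\Delta_*$, one value of $\gamma_g$ works for the whole sequence. This value is the $\gamma$ of Condition 1. When $k^2=n^{1-o(1)}$, every $\gamma_g>0$ is sufficient. In either case, moving along the sequence gives the lower bound in (2).

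**Step 1: a planted model.** For labellings in $\mathcal Z^0$, the probability $p_\beta$ of each block does not depend on the labelling. For each off-diagonal block $\beta=(a,b,\ell)$, draw $y_\beta\sim g_\ell$ independently and set
$$q_\beta=p_\beta+t\{Y_\beta^{-1}(y_\beta)-p_\beta\},$$
where $t$ is close to one. Set $q_\beta=p_\beta$ on diagonal blocks. Let $Q$ be the law of the array $q$, extended symmetrically in $(a,b)$.

The variables
$$\zeta_\beta=\frac{q_\beta-p_\beta}{\sqrt{p_\beta(1-p_\beta)}}$$
are centred and bounded by $C\sigma$. Also, $c\,p_\beta\le q_\beta\le Cp_\beta$ and $q_\beta\le1-c$.

For $\mathbf z\in\mathcal Z^0$, the *planted model* draws $q\sim Q$ and then draws the network from the blockmodel $(\mathbf z,q)$. Its expectation is denoted by $\mathbb E_*$, while $\mathbb E$ refers to $P$.

For a set $F$ of vertex pairs, let $\mathcal L_{\mathbf z,q}(F)$ be the likelihood ratio of $(\mathbf z,q)$ against $P$, using the entries in $F$ in all layers. Put
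$$\mathcal L_{\mathbf z}(F)=\int\mathcal L_{\mathbf z,q}(F)\,dQ(q).$$
Write $\langle V\rangle$ for the set of pairs inside a vertex set $V$. We omit $F$ when it contains all pairs.

By (A.2) and Lemma C.4 i),
$$\mathbb E_*\log\mathcal L_{\mathbf z}=KT\{\Phi(t)+o(1)\}.$$
Here $\Phi(t)$ is the value of $\sum_\ell\int\varphi_\ell\,dg_\ell$ after each $g_\ell$ is dilated by $t$ about its mean. The function $\Phi$ is strictly increasing, $\Phi(1)=2$, and $2KT\sim H$. By continuity, we can choose $t=t_n\to1$ so that $\mathbb E_*\log\mathcal L_{\mathbf z}=H$ exactly.

We now fix the constants. Choose a layer $\ell_0$ with $\delta_{\ell_0}>0$. There are $C_1<\infty$ and $c_1\in(0,1]$ such that, for large $n$ and all $a\ne b$,
$$\sum_\ell\mathbb E_*(\zeta^{(\ell)}_{ab})^2\le C_1\sigma^2,\qquad\sup_xQ\Big(\Big|\sqrt{q_{ab}^{(\ell_0)}}-x\Big|\le c_1\sigma\Big)\le\frac14. \tag{B.2}$$
If $\Delta\ge\Delta_*$, these two constants can be chosen for the whole sequence of families. This is because the second moments are bounded and $G_{\ell_0}$ has no atoms.

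There is an absolute constant $C_0$ such that
$$x^{1+s}\le x+sx\log x+C_0s^2(x-1)^2\qquad(x>0,\ |s|\le1/2). \tag{B.3}$$
This follows by Taylor expansion in $s$, since $x(\log x)^2e^{|\log x|/2}\le C(x-1)^2$. Define
$$\varepsilon=\frac{c_1^2}{320},\quad s_0=\min\Big(\frac12,\frac{\varepsilon}{C_0C_1}\Big),\quad\tau=k^{-\varepsilon s_0/2},\quad\eta=n\tau^{1/3},\quad\gamma_g=\frac{\varepsilon s_0}{40}.$$
Each of $\tau n$, $\sqrt\tau N\log^2k$, $Nk^{-1/4}\log k$ and $(k/\tau)\log n$ is $o(\eta)$. Since $\tau\le n^{-\varepsilon s_0/5}$, the assumption $k^2\ge n^{1-\gamma_g}$ gives
$$\eta+\sqrt{N\eta}\,\log n=o(k^2). \tag{B.4}$$

**Step 2: typical arrays.** For $s=\pm s_0$, define a symmetric $k\times k$ matrix $\Psi^s$ by
$$\Psi^s_{ab}=\sum_\ell\log\Big[p_\beta\Big(\frac{q_\beta}{p_\beta}\Big)^{1+s}+(1-p_\beta)\Big(\frac{1-q_\beta}{1-p_\beta}\Big)^{1+s}\Big],\qquad\beta=(a,b,\ell).$$
Given $q$, this is the logarithm of the $s$th planted moment of the likelihood ratio of one vertex pair. Its entries are $O(\sigma^2)$, and its diagonal is zero. For $a\ne b$, feasibility, (A.2), (B.2) and (B.3) give
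$$\mathbb E_*\Psi^s_{ab}\le2(s+\varepsilon s_0)\sigma^2. \tag{B.5}$$

Call $q$ *typical* if it has the following properties:

- (T1) $\|\zeta^{(\ell)}\|_4\le\sigma k^{3/4}\log k$ for each $\ell$;
- (T2) $\|\Psi^s-\mathbb E_*\Psi^s\|_4\le\sigma^2k^{3/4}\log k$ for $s=\pm s_0$;
- (T3) for all $a\ne a'$, at least $k/2$ values of $b$ satisfy $\big|\sqrt{q^{(\ell_0)}_{ab}}-\sqrt{q^{(\ell_0)}_{a'b}}\big|\ge c_1\sigma$.

If a symmetric matrix $M$ has independent centred entries bounded by $x$, then the expectation of $\operatorname{tr}M^4$ is at most $Ck^3x^4$. Thus (T1) and (T2) hold with high probability. So does (T3), by (B.2), Hoeffding's inequality and a union bound.

**Step 3: likelihood bounds on all subsets.** For $W\subset V\subset[n]$, write $v=|V|/n$ and $w=|W|/n$. We claim that, with high probability in the planted model, the following hold for all such sets:
$$\log\mathcal L_{\mathbf z,q}(\langle V\rangle)\le(v^2+2\varepsilon v)N+\eta, \tag{B.6}$$
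$$\big|\log\mathcal L_{\mathbf z,q}(\langle V\rangle\setminus\langle W\rangle)-(v^2-w^2)N\big|\le3\varepsilon(1-w)N+\eta, \tag{B.7}$$
$$\log\mathcal L_{\mathbf z}(\langle W\rangle)\le H-(1-w^2)N+4\varepsilon(1-w)N+3\eta, \tag{B.8}$$
$$\Lambda(\mathbf z)\ge\Lambda_g-o(k^2). \tag{B.9}$$
The union bounds use
$$\sum_V\tau^{|V|}\le e^{\tau n},\qquad\sum_{W\subset V}\tau^{n-|W|}=(1+2\tau)^n\le e^{2\tau n}. \tag{B.10}$$

Fix a typical $q$. The vector of intersection sizes of any vertex set with the groups has squared norm at most $kh^2$. By (T2), the sum of $(\Psi^s-\mathbb E_*\Psi^s)_{z_iz_j}$ over the pairs in that set is $O(Nk^{-1/4}\log k)$.

The set $\langle V\rangle\setminus\langle W\rangle$ has $(v^2-w^2)n^2/2+O(nh)$ pairs in off-diagonal blocks. Hence (B.5) gives, for $s=\pm s_0$,
$$\log\mathbb E_*\big[\mathcal L_{\mathbf z,q}(\langle V\rangle\setminus\langle W\rangle)^s\mid q\big]\le(s+\varepsilon s_0)(v^2-w^2)N+o(\eta).$$
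By Markov's inequality, the left-hand side of (B.7) exceeds
$$\varepsilon(v^2-w^2)N+x/s_0+o(\eta)$$
with probability at most $2e^{-x}$. Taking $x=(n-|W|)\log(1/\tau)+3\tau n$ proves (B.7). Taking $W=\emptyset$ and $x=|V|\log(1/\tau)+3\tau n$ proves (B.6).

The variable $\log\mathcal L_{\mathbf z}$ is a sum of $LK$ independent block terms. Each is the block log-likelihood ratio at $q_\beta$, minus the variable $\imath$ of Lemma C.4. The former has conditional mean and variance $O(T)$. By Lemma C.4 i), each block term therefore has second moment $O(T^2)$. Since $kT=N/k=o(\eta)$, with high probability
$$|\log\mathcal L_{\mathbf z}-H|\le\eta. \tag{B.11}$$

For (B.8), write
$$\log\mathcal L_{\mathbf z}(\langle W\rangle)=\log\mathcal L_{\mathbf z}-\log\mathcal L_{\mathbf z,q}(\langle[n]\rangle\setminus\langle W\rangle)+X_W,$$
where
$$X_W=\log\frac{\mathcal L_{\mathbf z,q}}{\mathcal L_{\mathbf z}}-\log\frac{\mathcal L_{\mathbf z,q}(\langle W\rangle)}{\mathcal L_{\mathbf z}(\langle W\rangle)} .$$
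At most $(1-w)n^2$ pairs lie outside $\langle W\rangle$. Lemma C.4 ii) and independence of the blocks give
$$\log\mathbb E_*e^{X_W/2}\le C(1-w)k^2\log T=o(1)(1-w)N .$$
By Markov's inequality and (B.10), with high probability $X_W\le\varepsilon(1-w)N+\eta$ for every $W$. Combining this with (B.11), and with (B.7) for $V=[n]$, proves (B.8).

Finally, diagonal blocks contribute nonnegatively to $\Lambda(\mathbf z)$. With $R_\beta$ as in Lemma C.4 iii),
$$\Lambda(\mathbf z)\ge\log\mathcal L_{\mathbf z}+\frac12\sum_\beta\log T_\beta+\sum_\beta R_\beta .$$
The $R_\beta$ are independent and bounded below, and there are finitely many block types. Truncate them from above, apply Chebyshev's inequality, and let the truncation level increase. Lemma C.4 iii) then gives $\sum_\beta R_\beta\ge K\sum_\ell S_\ell(g_\ell)-o_P(k^2)$. With (B.11) and (B.4), this proves (B.9) for a deterministic $o(k^2)$ sequence.

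**Step 4: the second moment.** Let $\mathcal G_{\mathbf z,q}$ be the event that $q$ is typical and (B.6)–(B.9) hold. Define
$$\mathcal X=e^{-H}\sum_{\mathbf z\in\mathcal Z^0}\int\mathcal L_{\mathbf z,q}\,\mathbb I(\mathcal G_{\mathbf z,q})\,dQ(q).$$
Steps 2 and 3 give $\mathbb E\mathcal X\to1$. We show that $\mathbb E\mathcal X^2\le e^{O(\eta)}$. It suffices to prove, for each $\mathbf z$, that
$$e^{-H}\sum_{\mathbf z'\in\mathcal Z^0}\iint\mathbb E\big[\mathcal L_{\mathbf z,q}\mathcal L_{\mathbf z',q'}\,\mathbb I(\mathcal G_{\mathbf z,q}\cap\mathcal G_{\mathbf z',q'})\big]\,dQ(q)\,dQ(q')\le e^{O(\eta)}. \tag{B.12}$$

A *cell* is a set $\{i:z_i=a,\ z_i'=a'\}$. It is *heavy* if it has more than $\tau h$ vertices. Let $V$ be the union of the heavy cells. Each group of $\mathbf z$ contains at most $1/\tau$ heavy cells. The list of their label pairs $(a,a')$ can therefore be chosen in at most $(k+1)^{k/\tau}=e^{o(\eta)}$ ways.

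*Pairs outside $\langle V\rangle$.* On these pairs, the expected product of the two likelihood ratios is
$$\prod_{\ell}\prod_{\{i,j\}\notin\langle V\rangle}\big(1+\zeta^{(\ell)}_{z_iz_j}\zeta'^{(\ell)}_{z'_iz'_j}\big).$$
Let $\Pi_0$ and $\Pi_1$ be the $k\times k$ tables of sizes of the non-heavy and heavy cells, respectively. The logarithm of the product is at most
$$\frac12\sum_\ell\operatorname{tr}\big\{\Pi_0^{\mathrm T}\zeta^{(\ell)}(\Pi_0+2\Pi_1)\zeta'^{(\ell)}\big\}.$$
We have $\|\Pi_0\|_2^2\le\tau hn$. The row and column sums give $\|\Pi_0+2\Pi_1\|_\infty\le2h$. Hölder's inequality for Schatten norms and (T1) bound the last display by
$$L\sqrt{\tau hn}\;h\,\sigma^2k^{3/2}\log^2k=L\sqrt\tau\,N\log^2k\le\eta .$$
In both cases below, we retain only restrictions on entries in $\langle V\rangle$. By independence, the pairs outside $\langle V\rangle$ then contribute a factor of at most $e^\eta$.

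*Case $v<0.9$.* Bound $\mathcal L_{\mathbf z,q}(\langle V\rangle)$ by (B.6), drop the indicator, and use $\mathbb E\mathcal L_{\mathbf z',q'}(\langle V\rangle)=1$.

Given $V$ and the list of heavy cells, a vertex of $V$ has at most $1/\tau$ possible labels in $\mathbf z'$. Any other vertex $i$ has at most $k_{u_i}$. By (A.1) and $k_u\ge\tau k$, the proportion of labellings $\mathbf z'$ that produce $V$ is at most $e^{\eta}(\tau^2k)^{-|V|}$. Their contribution to (B.12) is at most
$$e^{O(\eta)}\,\tau^{|V|}\exp\{v(v-1+3\varepsilon)N\}\le e^{O(\eta)}\tau^{|V|}.$$
The sum over $V$ is $e^{O(\eta)}$ by (B.10).

*Case $v\ge0.9$.* For typical $q,q'$ and $i\in V$, put
$$d_i=\sum_{j\in V}\Big(\sqrt{q^{(\ell_0)}_{z_iz_j}}-\sqrt{q'^{(\ell_0)}_{z'_iz'_j}}\Big)^2,\qquad W=\{i\in V:d_i<0.1\,c_1^2\log k\}.$$
The term $j=i$ is zero. We split the integral in (B.12) according to the value of $W$.

On $W$, the label $z'_i$ is a function of $z_i$. To see this, suppose that $i,i'\in W$ have $z_i=z_{i'}$ and $z_i'\ne z'_{i'}$. By (T3) for $q'$ and $v\ge0.9$,
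$$0.4\,c_1^2\log k\le\sum_{j\in V}\Big(\sqrt{q'^{(\ell_0)}_{z'_iz'_j}}-\sqrt{q'^{(\ell_0)}_{z'_{i'}z'_j}}\Big)^2\le2(d_i+d_{i'}),$$
which contradicts the definition of $W$. There are at most $k^k$ functions from labels to labels. Hence the number of $\mathbf z'$ that can produce a given pair $(V,W)$ is at most
$$e^\eta\,\tau^{-|V\setminus W|}\,k^{n-|V|}. \tag{B.13}$$

Let $F=\langle V\rangle\setminus\langle W\rangle$. On the two good events, (B.7) gives
$$\mathcal L_{\mathbf z,q}(F)\mathcal L_{\mathbf z',q'}(F)\le e^{\{v^2-w^2+3\varepsilon(1-w)\}N+\eta}\sqrt{\mathcal L_{\mathbf z,q}(F)\mathcal L_{\mathbf z',q'}(F)} .$$
The Hellinger affinity of two Bernoulli laws with means $x,x'$ is at most $\exp\{-(\sqrt x-\sqrt{x'})^2/2\}$. The expectation of the square root is therefore at most
$$\exp\Big(-\frac14\sum_{i\in V\setminus W}d_i\Big)\le\exp\{-8\varepsilon(v-w)N\}.$$

The bounds on $F$ and outside $\langle V\rangle$ are uniform over the arrays that produce $W$. On $\langle W\rangle$, retain only inequality (B.8) for $\mathbf z$ and this $W$. That inequality depends only on the entries in $\langle W\rangle$, and not on $q$ or $q'$. We may therefore extend the integral to all $q,q'$. The remaining factor is
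$$\mathbb E\big[\mathcal L_{\mathbf z}(\langle W\rangle)\,\mathbb I\{\text{(B.8) holds for }W\}\,\mathcal L_{\mathbf z'}(\langle W\rangle)\big]\le e^{H-(1-w^2)N+4\varepsilon(1-w)N+3\eta}.$$

Multiply these bounds by (B.13) and by $e^{-H}$. The contribution of $(V,W)$ to (B.12) is at most
$$e^{O(\eta)}\,\tau^{n-|W|}\exp\big[\{-v(1-v)-8\varepsilon(v-w)+8\varepsilon(1-w)\}N\big].$$
The expression in braces equals $-(v-8\varepsilon)(1-v)\le0$. Summing with (B.10) proves (B.12).

**Step 5: amplification.** By the Cauchy–Schwarz inequality,
$$P(\mathcal X>0)\ge(\mathbb E\mathcal X)^2/\mathbb E\mathcal X^2\ge e^{-C\eta}.$$
Put $U=\{\max_{\mathbf z\in\mathcal Z^0}\Lambda(\mathbf z)\}^{1/2}$. When $\mathcal X>0$, (B.9) gives $U^2\ge\Lambda_g-o(k^2)$. The tail bound in Lemma C.5 forces
$$\mathbb EU\ge\{\Lambda_g-o(k^2)\}^{1/2}-C\sqrt\eta\,\log n .$$
By the variance bound in that lemma, the same inequality holds for $U$ with high probability, with a larger $C$. Square it, and use $\Lambda_g\sim N$ and (B.4). This proves (B.1). ∎

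### B.2 Proofs of Theorems 1 and 2

Call a labelling *nearly pure* if it has at most $n^{0.35}$ impure groups. By Lemma C.3, $\widehat{\mathbf z}$ is nearly pure with high probability.

To specify a nearly pure labelling, first choose which groups are impure and the community of each other group. Then choose the members of the impure groups. Each remaining vertex $i$ has at most $k_{u_i}$ possible labels. The number of nearly pure labellings is thus at most
$$(r+1)^k\,n^{n^{0.35}h}\prod_ik_{u_i}=e^{H+o(k^2)}.$$
Each has $O(n^{0.35}k)=o(k^2/\log n)$ blocks that are not regular.

Fix a layer $\ell_1$, a pair of communities and a bounded continuous function $\psi$. Let $\mathcal B=\mathcal B(\mathbf z)$ be the corresponding set of regular blocks. Abbreviate $Y_\beta(\bar A_\beta)$ to $Y_\beta$, and consider
$$\Xi(\mathbf z)=e^{\Lambda(\mathbf z)}\prod_{\beta\text{ regular}}\omega_\beta(\bar A_\beta)\prod_{\beta\in\mathcal B}e^{\psi(Y_\beta)} .$$

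In $\mathbb E\,\Xi(\mathbf z)$, the true likelihood cancels and the sum over networks factorizes over blocks. A block that is not regular contributes at most $m+1$. A regular block contributes a sum of the form evaluated in Lemma C.2. By Markov's inequality and a union bound, with high probability every nearly pure $\mathbf z$ satisfies
$$\begin{aligned}\Lambda(\mathbf z)+\sum_{\beta\in\mathcal B}\psi(Y_\beta)\le{}&\Gamma+K\sum_\ell\log Z_\ell+|\mathcal B|\log\int e^\psi dG_{\ell_1}\\&+\frac\theta T\sum_\ell D_\ell(\mathbf z)+\sum_\ell\mu^{(\ell)}\!\!\sum_{\beta\text{ regular in }\ell}\!\!(Y_\beta-1)+o(k^2).\end{aligned} \tag{B.14}$$

By Lemma C.3, the first term on the second line is at most $2\theta K+o_P(k^2)$. We show that the second term is at most $o_P(k^2)$, uniformly in $\mathbf z$.

- If $\delta_\ell=\infty$, then $\mu^{(\ell)}=0$.
- If $\delta_\ell=0$, then $\mu^{(\ell)}=1/2$, so an upper bound on $\sum_\beta Y_\beta$ suffices. The total edge count between each pair of communities is $1+o_P(1)$ times its mean. Hence $\sum_\beta Y_\beta\le K\{1+o_P(1)\}$.
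- If $0<\delta_\ell<\infty$, the layer is homogeneous and has $Km\rho_n^{(\ell)}\{1+o_P(1)\}\asymp N$ edges. Its maximum degree is $O_P(\log n)$, so $o_P(n)$ edges touch impure groups. The probability that some labelling has $3n$ edges inside its groups is at most $k^n(h\rho_n^{(\ell)})^{3n}\to0$. Hence $\sum_\beta Y_\beta=K\{1+o_P(1)\}$.

By (A.4), inequality (B.14) now gives
$$\Lambda(\widehat{\mathbf z})\le\Gamma+K\sum_\ell S_\ell(G_\ell)+|\mathcal B|\log\int e^\psi dG_{\ell_1}-\sum_{\beta\in\mathcal B}\psi(Y_\beta)+o_P(k^2).$$
Taking $\psi=0$ and using Section B.1 proves (2).

Next replace $\psi$ by $s\psi$, with $s>0$, and subtract (2). Since $|\mathcal B|\asymp k^2$,
$$\frac1{|\mathcal B|}\sum_{\beta\in\mathcal B}\psi(Y_\beta)\le\frac1s\log\int e^{s\psi}dG_{\ell_1}+o_P(1).$$
As $s\downarrow0$, the first term on the right tends to $\int\psi\,dG_{\ell_1}$. Applying the same argument to $-\psi$ proves Theorem 1.

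Theorem 1 and (A.2) imply
$$D_\ell(\widehat{\mathbf z})/N\ge\frac12\int\varphi_\ell\,dG_\ell-o_P(1).$$
If $\Delta\ge\Delta_*$, these lower limits sum to one. Lemma C.3 gives $\sum_\ell D_\ell(\widehat{\mathbf z})/N\le1+o_P(1)$. Each lower limit is therefore attained, which is (3). ∎

### B.3 Proofs of the corollaries

For Corollary 1, note that $\widehat\rho_n^{(\ell)}/\rho_n^{(\ell)}\to1$ in probability. On the regular blocks between two communities, the true value is constant. The mean squared error there is at least the empirical variance of the fitted heights.

Variance is lower semicontinuous under weak convergence. By Theorem 1, this empirical variance is at least $1-o_P(1)$ times
$$\frac{f^{(\ell)}_{uu'}(1-p^{(\ell)}_{uu'})\log k}{\theta\,n\rho_n^{(\ell)}}\quad\text{if }\delta_\ell=\infty,\qquad\qquad \big(f^{(\ell)}_{uu'}\big)^2\operatorname{Var}(G_\ell)\quad\text{if }\delta_\ell<\infty .$$
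Average with weights $\pi_u\pi_{u'}$. The result follows because $\sum\pi_u\pi_{u'}(f^{(\ell)}_{uu'})^2\ge1$.

For Corollary 2, we have $\theta=0$, so every $G_\ell$ is $\chi_1^2$. Let $Y$ denote $\bar A^{(\ell)}_{\hat z_i\hat z_j}/\rho_n^{(\ell)}$. Let $\operatorname{Av}$ denote the average over pairs $i<j$ and layers, with layer weights proportional to $\rho_n^{(\ell)}$. Since $r=1$, the likelihood ratio $\Lambda$ is the sum of the block deviances. Hence (A.3) gives
$$\frac{\Lambda(\widehat{\mathbf z})}N\le\Big\{\frac\Delta2+o(1)\Big\}\big\{\operatorname{Av}\varphi(Y)+o(1)\operatorname{Av}(Y-1)^2\big\}.$$

For every $x>0$ there is $M$ such that $\varphi(y)\le\min\{\varphi(y),M\}+x(y-1)^2$ for all $y\ge0$. Diagonal blocks contain a vanishing proportion of the pairs. Theorems 1 and 2 therefore give
$$\frac2\Delta-\mathcal E(0)-o_P(1)\le\{x+o(1)\}\operatorname{Av}(Y-1)^2 .$$
The constant on the left is positive, and $x$ is arbitrary. Thus $\operatorname{Av}(Y-1)^2\to\infty$ in probability, and so does the WMSE. ∎

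## C. Lemmas for Proofs of Main Results

### C.1 The limit laws

**Lemma C.1.**

i) *The laws $\nu_t$ are well defined. The function $\mathcal E$ is continuous and strictly decreasing, with $\mathcal E(0)=2-\gamma_{\rm E}-\log2$ and $\mathcal E(t)\to0$ as $t\to\infty$.*

ii) *There is a sequence of feasible families converging weakly to $(G_\ell)$, with $\liminf\sum_\ell S_\ell(g_\ell)\ge\sum_\ell S_\ell(G_\ell)$. If $\Delta\ge\Delta_*$, their second moments can be kept bounded.*

*Proof.* i) The mean of the law with density proportional to $y^{-1/2}e^{-t\varphi(y)-\mu y}$ decreases continuously and strictly from $\infty$ to $0$ as $\mu$ increases. Here $\mu$ ranges over $\mathbb R$ if $t>0$, and over $(0,\infty)$ if $t=0$. This defines $\mu_t$. Monotonicity in $\mu$ and dominated convergence show that $\mu_t$ and $\mathcal E(t)$ are continuous.

The symmetrized Kullback–Leibler divergence between $\nu_t$ and $\nu_{t'}$ equals $(t-t')\{\mathcal E(t')-\mathcal E(t)\}$. This proves strict monotonicity. A gamma integral gives
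$$\mathcal E(0)=\mathbb E\log\chi^2_3=2-\gamma_{\rm E}-\log2 .$$

Write $S$ for entropy relative to $dy/\sqrt{2\pi y}$. For a law $g$ of mean one, nonnegativity of Kullback–Leibler divergence gives
$$S(g)-t\int\varphi\,dg\le S(\nu_t)-t\mathcal E(t)\le S(\nu_0)-t\mathcal E(t).$$
Take $g$ uniform on a short interval around one, divide by $t$, and let $t\to\infty$. Since the interval can be arbitrarily short, $\mathcal E(t)\to0$.

ii) Multiply the density of $G_\ell$ by continuous compactly supported cutoffs increasing to one, and renormalize. Use symmetric cutoffs if $\delta_\ell=\infty$. Otherwise restore the mean by a dilation about zero, whose factor tends to one. By dominated convergence, the entropy, the second moment and $\int\varphi_\ell\,dg_\ell$ converge to their values at $G_\ell$. It remains to make $\sum_\ell\int\varphi_\ell\,dg_\ell$ equal to $2$. We adjust one layer with $\delta_\ell>0$.

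If $\Delta\ge\Delta_*$, the sum already tends to $2$. Fix two continuous compactly supported densities with the required mean, one with $\int\varphi_\ell$ larger than at $G_\ell$ and one with it smaller. Mixing in one of them, with weight tending to zero, makes the sum exactly $2$. Concavity of entropy shows that the loss tends to zero. The second moments stay bounded.

If $\Delta<\Delta_*$, the sum tends to $2\Delta/\Delta_*<2$. Take a fixed continuous density supported in $[1,2]$, with mean $\bar y$, and dilate it by $M\to\infty$. Mix it in with weight $x/(\bar yM\log M)$. Uniformly for bounded $x\ge0$, this changes the mean by $o(1)$ and increases $\int\varphi\,dg_\ell$ by $x+o(1)$. The added law has entropy $\frac12\log M+O(1)$, so concavity again bounds the loss by $o(1)$. Restore the mean by a dilation, and choose $x$ by continuity to make the sum equal to $2$. ∎

### C.2 Technical lemmas for the upper bound

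**Lemma C.2 (Weighted Shtarkov sum).** *For a regular block in layer $\ell$ and a bounded continuous function $\psi$,*
$$\sum_xJ(x)\,\omega_\beta(x)\,e^{\psi(Y_\beta(x))}=\{1+o(1)\}\sqrt{T_\beta}\;Z_\ell\int e^\psi\,dG_\ell .$$

*Proof.* When $Y_\beta(x)$ lies in a compact subset of the domain of $\lambda_\ell$, Stirling's formula gives $J(x)\sim\{2\pi mx(1-x)\}^{-1/2}$. The masses $J(x)/\sqrt{T_\beta}$, placed at the points $Y_\beta(x)$, are then Riemann weights for $\lambda_\ell$. By (A.2) and (A.4), it remains to control the tails.

For $x\le1-c_0/2$, we have $J(x)\le C(mx+1)^{-1/2}$.

Suppose that $\delta_\ell=\infty$, so that $\theta>0$. Put $s=(\sqrt x-\sqrt{p_\beta})/\sigma$. By (A.3), $\omega_\beta(x)\le e^{-\theta s^2}$. Within $x\le1-c_0/2$, each unit interval of $s$ has $J$-mass $O(\sqrt T)$. Bounded $s$ corresponds to bounded $Y_\beta(x)$, so these tails are uniformly small.

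Suppose that $\delta_\ell<\infty$, and put $y=x/p_\beta$. Then $\omega_\beta(x)\le Ce^{-y/2}$. This follows from $\mu^{(\ell)}=1/2$ when $\theta\delta_\ell=0$. Otherwise it follows from (A.3) and the superlinear growth of $\varphi$. Together with the bound on $J$, this controls both small and large $y$.

In both cases, the terms with $x>1-c_0/2$ sum to at most $C(m+1)e^{-cn/\log k}=o(1)$. ∎

**Lemma C.3 (Total deviance and purity).** *We have $\max_{\mathbf z}\sum_\ell D_\ell(\mathbf z)\le\{1+o_P(1)\}N$. With high probability, $\widehat{\mathbf z}$ has at most $n^{0.35}$ impure groups.*

*Proof.* For any labelling, let $m_\beta$ be the size of block $\beta$ and $\bar p_\beta$ the average of its true probabilities. Write $\Lambda=\Lambda_1+\Lambda_2$, where
$$\Lambda_1=\sum_\beta m_\beta\,\mathrm{kl}(\bar A_\beta,\bar p_\beta)$$
and $\Lambda_2$ is the log-likelihood ratio of the blockmodel $\bar p$ against $P$.

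The Chernoff–Hoeffding bound gives $P\{m_\beta\mathrm{kl}(\bar A_\beta,\bar p_\beta)>x\}\le2e^{-x}$. Hence, for $0<s<1$,
$$\mathbb Ee^{(1-s)\Lambda_1}\le(2/s)^{Lk^2}.$$
There are at most $e^N$ labellings, and $k^2=o(N)$. A union bound gives $\max_{\mathbf z}\Lambda_1\le\{1+o_P(1)\}N$. This proves the first claim, since $\sum_\ell D_\ell\le\Lambda_1$.

The second claim is trivial if $r=1$. Otherwise put
$$\mathcal H(\mathbf z)=\sum_\ell\sum_{i<j}\Big(\sqrt{p^{(\ell)}_{u_iu_j}}-\sqrt{\bar p^{(\ell)}_{z_iz_j}}\Big)^2 .$$
The Hellinger affinity satisfies $\mathbb Ee^{\Lambda_2/2}\le e^{-\mathcal H/2}$. So with high probability, $\Lambda_2\le3N-\mathcal H$ for every labelling. The oracle labels have $\Lambda\ge0$, and it follows that $\mathcal H(\widehat{\mathbf z})\le5N$ with high probability.

An impure group contains vertices $i,i'$ from different communities. Their rows of $\bar p$ agree outside $\{i,i'\}$. Their rows of $\sqrt{p^{(1)}}$ differ by at least $c\sqrt{\rho_n^{(1)}}$ in at least $cn$ positions. Summing over the impure groups counts each pair at most twice. The number of impure groups is therefore at most
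$$\frac{C\,\mathcal H(\widehat{\mathbf z})}{n\rho_n^{(1)}}\le Cn^{1/3}\log n\le n^{0.35}.\qquad∎$$

### C.3 Technical lemmas for the lower bound

Consider one off-diagonal block in the planted model of Section B.1. Write $p=p_\beta$ and $q=q_\beta$. Let $P_q$ denote probabilities given $q$, and let $P_*$ denote their mixture over $q$.

Let $B$ be the vector of the $m$ entries of the block. Let $B'$ be a subvector that omits $m'$ of them. Define
$$\imath=\log\frac{P_q(B)}{P_*(B)},\qquad\imath'=\log\frac{P_q(B')}{P_*(B')},\qquad R_\beta=\log\frac{J(\bar A_\beta)}{P_*(\bar A_\beta)\sqrt{T_\beta}},$$
where $P_*(x)$ is the mixture probability that the block density equals $x$.

**Lemma C.4 (Information in one block).** *For $t$ in a small neighbourhood of one:*

i) *$\mathbb E_*e^{-\imath}=\mathbb E_*e^{-\imath'}=1$ and $\mathbb E_*e^{\imath}\le C\sqrt T$;*

ii) *$\mathbb E_*e^{(\imath-\imath')/2}\le T^{Cm'/m}$;*

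iii) *$R_\beta\ge-C$, and if $t\to1$, then $R_\beta$ converges in law to $-\log(dg_\ell/d\lambda_\ell)(y)$ with $y\sim g_\ell$.*

*Proof.* i) The equalities are immediate. Let $I$ be the convex hull of the support of $q$. Its length is $O(\sigma\sqrt p)$, and $q(1-q)\asymp p$ on $I$. Then
$$\mathbb E_*e^\imath\le\sum_B\sup_{q\in I}P_q(B)\le1+\int_I\sum_B|\partial_qP_q(B)|\,dq\le1+\int_I\sqrt{\frac m{q(1-q)}}\,dq\le C\sqrt T .$$

ii) Let $B''$ be the omitted entries. Draw $q'$ from the posterior given $B'$, conditionally independently of $(q,B'')$. The variable $e^{\imath-\imath'}$ is $P_q(B'')$ divided by the posterior average of $P_{q'}(B'')$. By Jensen's inequality,
$$\mathbb E_*e^{\imath-\imath'}\le\mathbb E_*\frac{P_q(B'')}{P_{q'}(B'')}=\mathbb E_*\Big\{1+\frac{(q-q')^2}{q'(1-q')}\Big\}^{m'}\le\mathbb E_*e^{Cm'(q-q')^2/p}.$$

Suppose that $m'\le m/2$, and let $\tilde q$ be the mean of $B'$ projected onto $I$. The pairs $(q,\tilde q)$ and $(q',\tilde q)$ have the same law. By the Cauchy–Schwarz inequality, the last expectation is at most $\mathbb E_*e^{4Cm'(q-\tilde q)^2/p}$.

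Since $|q-\tilde q|\le Cp$, Bernstein's inequality gives $\mathbb E_*e^{cm(q-\tilde q)^2/p}\le3$. If $m'/m$ is below a small constant, Jensen's inequality therefore gives $\mathbb E_*e^{\imath-\imath'}\le e^{Cm'/m}$. If $m'/m$ is above that constant, part i) and the Cauchy–Schwarz inequality give $\mathbb E_*e^{(\imath-\imath')/2}\le CT^{1/4}$. In each case, ii) follows.

iii) The density of $\sqrt{mq}$ is at most $C/\sqrt{T_\beta}$. By (A.3),
$$\frac{P_*(x)}{J(x)}=\mathbb E_*e^{-m\,\mathrm{kl}(x,q)}\le\mathbb E_*e^{-(\sqrt{mx}-\sqrt{mq})^2}\le\frac C{\sqrt{T_\beta}},$$
which is the lower bound.

The quantity $(m+1)P_*(x)$ is the average of the density of $q$ under the law $\mathrm{Beta}(mx+1,m-mx+1)$. At $x=\bar A_\beta$, a draw from this law differs from $q$ by $O_P(\sqrt{p/m})$. On the scale of $Y_\beta$, that difference is $O_P(T_\beta^{-1/2})$.

The density of $g_\ell$ is bounded, uniformly continuous and almost surely positive at $y_\beta$. Hence $mP_*(\bar A_\beta)$, divided by the density of $q$ at its realized value, tends to one in probability. Stirling's formula gives
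$$J(\bar A_\beta)=\{1+o_P(1)\}\{2\pi mq(1-q)\}^{-1/2}.$$
Changing variables from $q$ to $y_\beta$ proves the claim. ∎

The last lemma uses the following inequalities. Let $U$ be a function of independent variables, and let $U^{(e)}$ be its value after the $e$th variable is resampled. Suppose that $\sum_e\mathbb E'(U-U^{(e)})_+^2\le\kappa$ almost surely, where $\mathbb E'$ averages over the resampling. Then $\operatorname{Var}U\le\kappa$ by the Efron–Stein inequality, and $\Pr(U>\mathbb EU+x)\le e^{-x^2/(4\kappa)}$ for $x>0$ by [5, Corollary 3].

**Lemma C.5 (Concentration).** *The variable $U=\{\max_{\mathbf z\in\mathcal Z^0}\Lambda(\mathbf z)\}^{1/2}$ satisfies*
$$\operatorname{Var}U\le C\log^2n,\qquad P(U>\mathbb EU+x)\le\exp\{-x^2/(C\log^2n)\}.$$

*Proof.* Fix a labelling that attains the maximum. Resampling an entry decreases $U^2$ by no more than it decreases the deviance $m_\beta\mathrm{kl}(x,p)$ of the block containing that entry. Here $x=\bar A_\beta$ and $p=p_\beta$. Over the entries of the block, the probabilities of a change sum to at most $m_\beta(x+p)$.

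If $|x-p|\le c_0p/2$, convexity bounds each decrease by
$$|\operatorname{logit}x-\operatorname{logit}p|\le C|x-p|/p .$$
By (A.3), the expected squared decreases then sum to at most $Cm_\beta\mathrm{kl}(x,p)$.

Otherwise, (A.3) gives $\mathrm{kl}(x,p)\ge c(x+p)$. Each decrease is at most $C\log n$, because $n^{-2}\le p\le1-c_0$. The expected squared decreases then sum to at most $C(\log n)^2m_\beta\mathrm{kl}(x,p)$.

Summing over blocks gives
$$\sum_e\mathbb E'\big\{U^2-(U^{(e)})^2\big\}_+^2\le CU^2\log^2n .$$
Since $U(U-U^{(e)})_+\le\{U^2-(U^{(e)})^2\}_+$, the cited inequalities apply with $\kappa=C\log^2n$. ∎
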